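# A Sharp Bound on the Density of Hard Horizons for Kernel Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the kernel bandit problem, a learner uses noisy evaluations to maximize a function of bounded norm in a Reproducing Kernel Hilbert Space (RKHS). Under a Hölder condition, the minimax regret at horizon $T$ is now known to be $\sqrt{T\gamma_T}$ up to log factors, where $\gamma_T$ is the maximum information gain. However, the functions that prove this are rebuilt for each $T$. We ask at how many horizons a single function can be hard. For every Hölder kernel with polynomially growing $\gamma_T$ and every $\delta>0$, we give a policy that beats $\sqrt{T\gamma_T}$ by a power of $T$ on every function, outside a set of horizons of density at most $\delta$. Our trade-off between regret exponent and density is exact for the Matérn kernel, and cannot be improved for any pair of information gain and smoothness exponents. For the Matérn-$\nu$ kernel in dimension $d\ge\nu$, the largest exponent that one function can sustain is $\frac{(\nu+d)^2}{(\nu+d)^2+4\nu d}$, rather than $\frac{\nu+d}{2\nu+d}$. Knowledge of the horizon also matters. With it, the sustainable exponent is $1/2$ if and only if $\nu\ge d$. Without it, the threshold is $\nu\ge 2d$.

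## 1 Introduction

A kernel bandit learner repeatedly evaluates an unknown function under noise, and in each round pays the gap between the maximum and the value at its query (Srinivas et al., 2010). In the frequentist version, only a bound on the RKHS norm of the function is known.

The worst case is governed by the maximum information gain $\gamma_T$. Several algorithms attain regret $\widetilde O(\sqrt{T\gamma_T})$ (Valko et al., 2013; Camilleri et al., 2021; Li and Scarlett, 2022). Ma and Scarlett (2026) recently proved a lower bound of this order, up to a log factor, for every non-constant continuous kernel on a compact domain. In particular, a Hölder kernel with $\gamma_T=\Theta(T^g)$ has minimax regret $\widetilde\Theta(T^{(1+g)/2})$.

Their hard functions come from a $D$-optimal design with regularization of order $1/T$, so they are tailored to one horizon. In an application or an experiment, the function stays fixed while the horizon varies. This raises the following question: *At how many horizons can one and the same function force regret close to $\sqrt{T\gamma_T}$?*

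One might try to build a function that is always hard by adding up the hard functions for a sequence of horizons. The obstacle is that once a peak has been found, the next one must be hidden on top of it, where there is less room. Hiding a peak uses up near-optimal volume, and a fixed function never gets this volume back.

We make this precise as follows:

- For every Hölder kernel with $\gamma_T=O(T^g)$ and every $\alpha\in(1/2,1)$, we give a policy with regret $\widetilde O(T^\alpha)$ on every function, outside a set of horizons whose density is at most an explicit $\vartheta(\alpha)$. This bound tends to zero as $\alpha\uparrow(1+g)/2$.
- We prove a matching lower bound for the Matérn, $\gamma$-exponential and piecewise-polynomial kernels, and for a family of kernels realizing every pair of exponents. Without the Hölder condition, a polynomial improvement can be impossible.
- We extend the polynomial improvement to anytime policies, and show that not knowing the horizon strictly increases the sustainable exponent for Matérn kernels with $\nu<2d$. In this range we bracket the anytime exponent but do not determine it.

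### 1.1 Setup

Let $\mathcal X=[0,1]^d$, and let $k$ be a continuous positive semidefinite kernel with $k(x,x)\le1$. Write $\mathcal H_k$ for its RKHS, $\phi(x):=k(x,\cdot)$, and $\mathcal F_k(B):=\{f:\|f\|_k\le B\}$. A query $x_t$ returns $f(x_t)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$. With $\lambda:=\sigma^2/B^2$,
$$\gamma_T:=\tfrac12\max_{x_1,\dots,x_T}\log\det\bigl(I+\lambda^{-1}[k(x_t,x_{t'})]_{t,t'\le T}\bigr).$$

A *policy* $\pi$ specifies a possibly randomized sampling rule for each horizon $T$. Its regret is
$$R_T(\pi,f):=\sum_{t=1}^T\Delta_f(x_t),\qquad \Delta_f(x):=\max f-f(x).$$

**Hard Horizons.** We measure a set $A$ of horizons by its upper density on the $\log\log T$ scale, on which the map $T\mapsto T^c$ is a translation:
$$\operatorname{dens}(A):=\limsup_{N\to\infty}\frac1{\log\log N}\sum_{T\in A,\ 2\le T\le N}\frac1{T\log T}.$$
Our object of study is
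$$\theta_k(\alpha):=\inf_\pi\ \sup_{f\in\mathcal F_k(B)}\ \operatorname{dens}\{T:\mathbb E[R_T(\pi,f)]\ge T^\alpha\}.$$
If $f$ were allowed to change with $T$, this would equal one for every $\alpha$ below the minimax exponent. Remark 1 treats the ordinary logarithmic density.

**Assumption 1.** There are $g\in(0,1)$, $h>0$ and $C$ such that:

1. $\gamma_T\le CT^g$ for all $T$.
2. On every cube of side $r$ in $\mathcal X$, every $f\in\mathcal H_k$ is uniformly within $C\|f\|_k r^h$ of a polynomial of degree at most $h$.

The Hölder condition $\|\phi(x)-\phi(x')\|_k\le C\|x-x'\|^h$ of Ma and Scarlett (2026) implies the second part, with constant polynomials. Our form also covers higher smoothness.

**The Trade-Off Curve.** Throughout, we write
$$D:=\frac{2g}{1-g},\qquad H:=\frac dh,\qquad \kappa:=\frac{\alpha}{1-\alpha},\qquad m(u):=\min\{D,\,H(1-u)\}.$$
The exponent $\alpha=(1+g)/2$ corresponds to $\kappa=1+D$. Define
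$$\vartheta(\alpha):=\min\Bigl\{1,\ \sup_{0<u<1}\frac{\log\bigl((1+m(u))/\kappa\bigr)}{\log(1/u)}\Bigr\}.\tag{1}$$
Letting $u\to0$ shows that $\vartheta\ge0$. For $\kappa>1$, the ratio can be positive only if $u<1-(\kappa-1)/H$. Hence $\vartheta$ is continuous on $(1/2,1)$. It vanishes at $(1+g)/2$.

**Other Notation.** Constants may depend on $k,d,B,\sigma$ and on fixed exponents, but not on $T$ or $f$. A dyadic cube of side $2^{-b}$ has *level* $b$.

### 1.2 Related Work

**Minimax Bounds for Kernel Bandits.** Scarlett et al. (2017) proved lower bounds for the Matérn and squared exponential kernels, and Lee and Javidi (2025) treated further isotropic kernels. Ma and Scarlett (2026) gave the general bound, and Janz et al. (2026) gave sharp rates for $\gamma_T$. In these lower bounds the function depends on $T$.

**Lower Bounds for a Fixed Function.** The closest earlier results concern Lipschitz bandits. Kleinberg (2004) and Kleinberg et al. (2019, Theorem 1.5) show that on homogeneous spaces, a fixed function can force any exponent below the minimax one *infinitely often*. The idea of nesting bumps inside bumps is theirs. Fixed-distribution lower bounds in learning theory are typically of the same form (Antos and Lugosi, 1998; Bousquet et al., 2021). These results do not say how frequent the hard horizons can be.

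**Instance-Dependent Bounds.** The size of near-optimal sets has long been used in regret analysis (Auer et al., 2007; Kleinberg et al., 2019). Shekhar and Javidi (2022) and Potfer and Perchet (2026) derive instance-dependent lower bounds for policies that satisfy a uniform guarantee over the class. We place no such restriction on the policy. As a result, large near-optimal sets are not costly in themselves, and what matters is how quickly they shrink.

**Techniques.** Our policy combines phased elimination (Camilleri et al., 2021; Li and Scarlett, 2022), local polynomial approximation (Liu et al., 2021), and random subsampling of arms (Wang et al., 2008). Our lower bounds use the fact that low regret limits exploration, as in lower bounds for adaptation (Locatelli and Carpentier, 2018; Hadiji, 2019).

## 2 The Known-Horizon Setting

### 2.1 Statement of Results

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\alpha\in(1/2,1)$. There is a policy such that, for every $f\in\mathcal F_k(B)$,*
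$$\mathbb E[R_T(\pi,f)]=O(T^\alpha\log^3T)\qquad\text{for all }T\ge2\text{ outside }A_f,$$
*where $\operatorname{dens}(A_f)\le\vartheta(\alpha)$. Consequently, $\theta_k(\alpha)\le\vartheta(\alpha)$.*

Since $\vartheta$ is continuous and vanishes at $(1+g)/2$, we obtain the following.

**Corollary 1.** *Suppose that Assumption 1 holds and $\gamma_T=\Theta(T^g)$. For every $\delta>0$, there are $c>0$ and a policy whose expected regret on each $f\in\mathcal F_k(B)$ is $O(T^{-c}\sqrt{T\gamma_T})$ outside a set of horizons of density at most $\delta$.*

The lower bound requires $\mathcal H_k$ to contain suitable bumps. We fix a smooth profile $\Psi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and with maximum one, such that:

> For each $i\ge1$, there are two disjoint cubes of side at least $c_\Psi i^{-2}$ on which $\Psi=1-2^{-i}$.

To construct it, take a smooth $[0,1]$-valued bump equal to one on $[1/4,3/4]^d$. For each $i$, subtract $2^{-i}$ times two copies of this bump, rescaled to cubes of side proportional to $i^{-2}$. Place all these cubes disjointly in $[1/4,3/4]^d$. The series converges uniformly with all its derivatives.

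For a dyadic cube $Q$, let $\Psi_Q$ be $\Psi$ rescaled to $Q$. Let $\Psi_Q^a$ be the sum of its translates by $2^{-a}\mathbb Z^d$.

**Assumption 2.** The parameters satisfy $0<D\le H\le\infty$, and there is $C$ with the following property. For all integers $0\le a<b$ and every cube $Q\subseteq\mathcal X$ of level $b$, some $\psi_{a,Q}\in\mathcal H_k$ satisfies
$$\Psi_Q\le\psi_{a,Q}\le\Psi^a_Q,\qquad \|\psi_{a,Q}\|_k\le Cb^C\max\{2^{db/H},\,2^{d(b-a)/D}\}.$$
When $H=\infty$, we read $m(u)=D$ for $u<1$. Section 4 verifies both assumptions for specific kernels.

**Theorem 2.** *Suppose that Assumption 2 holds, and let $\alpha\in(0,1)$. Then $\theta_k(\alpha)\ge\vartheta(\alpha)$. Moreover, if $\kappa<\sup_{0<u<1}u(1+m(u))$, then for every policy some $f\in\mathcal F_k(B)$ has $\mathbb E[R_T(\pi,f)]\ge T^\alpha$ at all sufficiently large powers of two.*

### 2.2 Proof of the Upper Bound

The main idea is to run elimination with a cap on the length of each phase, discarding randomly chosen regions whenever the cap would be exceeded. Lemma 2 shows that this can fail only if the near-optimal volume drops sharply between two accuracy levels. The volume is monotone, so a covering argument limits how often this happens.

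Let $\mathcal P_1,\mathcal P_2,\dots$ be nested partitions of $\mathcal X$, where $\mathcal P_i$ consists of the dyadic cubes (*cells*) of level $\lceil i/h\rceil+c_0$. Here $c_0$ is a large constant, and $|\mathcal P_i|=\Theta(2^{Hi})$.

Fix an integer $s\ge1$ and a constant $C_0$. For a finite set $A$, let $\operatorname{cost}_i(A)$ be the least $n$ for which there are $z_1,\dots,z_n\in A$ and weights $w(x)\in\mathbb R^n$ with
$$B\Bigl\|\phi(x)-\sum_lw_l(x)\phi(z_l)\Bigr\|_k\le2^{-i-1},\qquad\|w(x)\|_2\le\frac{2^{-i}}{C_0\sqrt s}\qquad\forall x\in A.\tag{2}$$
The following facts are proved in Appendix A.

**Lemma 1.** *Under Assumption 1, the following hold if $c_0$ is large enough.*

1. *There is a set $G_s$ with $\log|G_s|=O(s)$ such that every $x$ shares a cell of $\mathcal P_s$ with some $x'\in G_s$ satisfying $|f(x)-f(x')|\le2^{-s}$ for all $f\in\mathcal F_k(B)$.*
2. *If $A$ meets $N$ cells of $\mathcal P_i$, then $\operatorname{cost}_i(A)=O\bigl(s\,4^i\min\{2^{Di},N\}\bigr)$.*

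**The Procedure $\mathrm{BE}(s)$ (Budgeted Elimination).** Order the cells of $\mathcal P_s$ uniformly at random. Set $S_1:=G_s$, pick $\hat x_0\in G_s$, and let $n_i:=C_1s^22^{i+\kappa s}$. In phase $i=1,\dots,s$:

1. Let $A_i$ consist of $\hat x_{i-1}$ and the points of $S_i$ in the first $\ell$ cells, where $\ell\ge0$ is the largest value for which $\operatorname{cost}_i(A_i)\le n_i$.
2. Query the points $z_l$ from (2), observe $y_l$, and set $\hat f_i(x):=\sum_lw_l(x)y_l$ for $x\in A_i$.
3. Let $\hat x_i$ maximize $\hat f_i$, and set $S_{i+1}:=\{x\in A_i:\hat f_i(x)\ge\hat f_i(\hat x_i)-4\cdot2^{-i}\}$.

After phase $s$, play $\hat x_s$. The procedure is cut off when the rounds run out. We choose $C_0$ large and then $C_1$ large. Since $\kappa>1$, Lemma 1 shows that $\ell=0$ is always feasible.

**The Volume Profile.** Fix $f$. Call a cell of $\mathcal P_j$ *good* if it contains a point with $\Delta_f\le2^{-j}$. Let $V_j$ be the fraction of good cells, and set $v_j:=\log_2(2/V_j)$. Each good cell lies in a good cell of the preceding partition, so
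$$1\le v_1\le v_2\le\cdots,\qquad v_j\le Hj+O(1).$$
For $j\le s$, define
$$c_j(s):=j+\min\{Dj,\ Hj-v_j,\ v_s-v_j\}.$$
Call $s$ *blocked* if $c_j(s)>\kappa s$ for some $j\le s$, and let $J(s)$ be the least such $j$. In this case $J(s)<s$, because $c_s(s)\le s$. If $s$ is not blocked, set $J(s):=s$.

**Lemma 2.** *The expected regret of $\mathrm{BE}(s)$ over $T$ rounds is $O(s^32^{\kappa s}+T2^{-J(s)})$.*

*Proof.* Write $J=J(s)$. We analyze a complete run and then truncate it at time $T$.

**Step 1: A high-probability event.** Let $\ell_*:=\min\{|\mathcal P_s|,\lceil s/V_s\rceil\}$, and consider three events.

- For all $i$, we have $|\hat f_i-f|\le2^{-i}$ on $A_i$. Each phase's queries are fixed before it starts, so by (2) this fails with probability at most $2s|G_s|e^{-C_0^2s/(8\sigma^2)}\le2^{-s}$.
- One of the first $\ell_*$ cells is good. This fails with probability at most $e^{-s}$.
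- For each $j\le s$, at most $12sV_j/V_s$ of the first $\ell_*$ cells lie in good cells of $\mathcal P_j$. Each count is hypergeometric with mean at most $2sV_j/V_s$. By the Chernoff bound, this event fails with probability at most $s2^{-12s}$.

Failures contribute $O(T2^{-s})$ to the expected regret, so we assume all three events. By Lemma 1, the first $\ell_*$ cells then contain some $x^\circ\in G_s$ with $\Delta_f(x^\circ)\le2^{1-s}$. The elimination rule gives
$$f(x)\ge\max_{A_i}f-6\cdot2^{-i}\qquad\forall x\in S_{i+1}.\tag{3}$$
It also shows that $x^\circ\in A_i$ implies $x^\circ\in S_{i+1}$.

**Step 2: We have $x^\circ\in A_i$ for all $i\le J$.** For $i\le4$, the whole of $S_i$ has cost $O(s)$, which is within budget.

Now let $5\le i\le J$, put $j:=i-4$, and suppose that $x^\circ\in A_{i-1}$. By (3), $\Delta_f\le2^{-j}$ on $S_i$, so $S_i$ lies in good cells of $\mathcal P_j$. Consider the set obtained by taking $\ell=\ell_*$. The number of cells of $\mathcal P_i$ that it meets is at most
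$$1+\min\{V_j|\mathcal P_i|,\ 12sV_j/V_s\}=O\bigl(s\,2^{\min\{Hj-v_j,\ v_s-v_j\}}\bigr).$$
By Lemma 1, its cost is $O(s^22^{i+c_j(s)})$. Since $j<J$, this is at most $n_i$. Hence the procedure chooses $\ell\ge\ell_*$, and $x^\circ\in A_i$.

**Step 3: Summing the gaps.** Since $\hat x_i\in A_{i+1}$, we have $\max_{A_{i+1}}f\ge\max_{A_i}f-2^{1-i}$. Together with Step 2, this gives $\max_{A_i}f\ge\max f-6\cdot2^{-J}$ for every $i$.

By (3), each point of $S_{i+1}$ therefore has gap at most $6\cdot2^{-J}+6\cdot2^{-i}$. This covers the queries of phase $i+1$ and the final point $\hat x_s$. Gaps in the first phase are at most $2B$. The regret is thus $O\bigl(\sum_in_i2^{-i}+T2^{-J}\bigr)$, as claimed. ∎

We count blocked levels with a discrete form of Riesz's rising sun lemma.

**Lemma 3.** *Let $(p_s)$ and $(q_s)$ be nondecreasing. Suppose that each $s\in\mathcal B$ has some $1\le j<s$ with $p_s-p_j\le q_s-q_j$. Then*
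$$\sum_{s\in\mathcal B,\ s\le S}(p_s-p_{s-1})\le q_S-q_1.$$

*Proof.* Take the largest $s\le S$ in $\mathcal B$, select its interval $(j,s]$, and repeat with $j$ in place of $S$. The selected intervals are disjoint and cover $\mathcal B\cap[1,S]$. Sum the hypothesis over them. ∎

*Proof of Theorem 1.* At horizon $T$, run $\mathrm{BE}(s)$ with $s=s(T):=\lceil(1-\alpha)\log_2T\rceil$. Let $A_f$ be the set of horizons for which $s(T)$ is blocked. Outside $A_f$, Lemma 2 gives the stated regret.

For $j\le s$, put $u:=v_j/v_s\in(0,1]$. A minimum is at most any convex combination, and
$$(1-u)(Hj-v_j)+u(v_s-v_j)=(1-u)Hj.$$
Therefore
$$c_j(s)\le j\bigl(1+m(v_j/v_s)\bigr).\tag{4}$$

Let $\theta$ be the supremum in (1), so that $1+m(u)\le\kappa u^{-\theta}$ on $(0,1]$. If $s$ is blocked and $j=J(s)$, then (4) gives $\kappa s<\kappa j(v_s/v_j)^\theta$. Equivalently,
$$\log s-\log j<\theta(\log v_s-\log v_j).$$
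Lemma 3 now yields
$$\sum_{s\le S\text{ blocked}}\log\frac s{s-1}\le\theta\log v_S\le\theta\log S+O(1).$$

The horizons with $s(T)=s$ have total weight $\sum1/(T\log T)=\log\frac s{s-1}+O(2^{-s})$. Also $\log s(N)=\log\log N+O(1)$. Hence $\operatorname{dens}(A_f)\le\min\{1,\theta\}=\vartheta(\alpha)$.

The bound on $\theta_k(\alpha)$ follows by applying this with $\alpha'\uparrow\alpha$ and using the continuity of $\vartheta$. ∎

**Remark 1.** Let $1<\kappa\le1+D$. Corollary 1 also holds for the ordinary logarithmic density, which has weights $1/T$. Indeed, a blocked $s$ with $j=J(s)$ satisfies $\kappa s<(1+D)j$ and $\kappa s-j<v_s-v_j$. Since $(y-1)/(\kappa y-1)$ increases in $y=s/j$,
$$s-j\le\frac{1+D-\kappa}{\kappa D}(v_s-v_j).$$
By Lemma 3, $A_f$ has logarithmic density at most $H(1+D-\kappa)/(\kappa D)$.

On $A_f$, our guarantee is weaker than the minimax rate. There, $J(s)>\kappa s/(1+D)$ gives regret $\widetilde O(T^{1-\alpha/(1+D)})$. This exponent tends to $(1+g)/2$ as $\alpha$ does.

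### 2.3 Proof of the Lower Bound

We build the function one bump at a time. Each bump is placed in a slightly suboptimal region, so a policy with low regret cannot have searched that region thoroughly. Write
$$P_T(f,z):=\mathbb P(R_T(\pi,f)\ge z).$$

An *$(a,s)$-site* of $f$ is a cube $W$ with the following properties:

- It has side at least $c_\Psi s^{-2}2^{-a}$ and lies in a cube of level $a$.
- $\Delta_f=2^{-s}$ on $W$.
- $\Delta_f\ge2^{-s}$ on every translate of $W$ by $2^{-a}\mathbb Z^d$ in $\mathcal X$.

Fix $\eta>0$. To *plant* on $W$ with parameter $\mu\in[0,D]$, set
$$b:=a+\lfloor(\mu+3\eta)s/d\rfloor.$$
Choose a cube $Q\subseteq W$ of level $b$, called a *candidate*, and replace $f$ by
$$f_Q:=f+2^{1-s}\psi_{a,Q}.$$

**Lemma 4.** *The following hold when $s$ is sufficiently large, depending on $\eta$.*

*(i) For every integer $s'>s$, the function $f_Q$ has two disjoint $(b,s')$-sites. After planting on one of them, the other is a $(b,s'-1)$-site.*

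*(ii) For any policy, any horizon $T$, and any $1\le y\le2^{(1+\mu)(s+1)}$, there are numbers $e_T(Q)\ge0$, with average at most $2^{-\eta s}$ over the candidates, such that*
$$P_T(f_Q,y)\ge P_T(f,y)-e_T(Q),\tag{5}$$
$$P_T(f_Q,2^{-s-1}T)\ge1-P_T(f,y)-e_T(Q),\tag{6}$$
$$P_T(f_Q,\min\{y,2^{-s-1}T\})\ge1-e_T(Q).\tag{7}$$

*Proof.* Put $\epsilon:=2^{-s}$. Call the union of the interiors of the translates of $Q$ by $2^{-a}\mathbb Z^d$ its *orbit*. Distinct candidates have disjoint orbits.

**Step 1: New sites.** On a cube $Q'$ of the orbit, $f_Q\le\max f-\epsilon+2\epsilon\Psi_{Q'}$, with equality when $Q'=Q$. Off the orbit, $f_Q=f$. Thus $\max f_Q=\max f+\epsilon$.

It follows that $\Delta_{f_Q}\ge2\epsilon(1-\Psi_{Q'})$ on $Q'$, with equality on $Q$, and that $\Delta_{f_Q}\ge\epsilon$ off the orbit. Take $i=s'-s+1$. The two cubes on which $\Psi_Q=1-2^{-i}$ are then $(b,s')$-sites.

Planting on one of them raises the maximum by $2^{-s'}$, and leaves the function unchanged on the other and its translates. Since $i\le s'-1$, the other cube is large enough to be a $(b,s'-1)$-site.

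**Step 2: Counting queries.** The number of candidates is $M=\Omega(s^{-2d}2^{(\mu+3\eta)s})$. For a sequence of queries, write $r_t(f):=\sum_{l\le t}\Delta_f(x_l)$. Let $\tau$ be the first time that $r_t(f)\ge y$, or $T$ if there is none. Let $N_Q$ count the queries in the orbit of $Q$ up to time $\tau$.

Each such query has gap at least $\epsilon$ under $f$, so
$$\sum_QN_Q\le\min\{\tau,\ y/\epsilon+1\}\le\min\{\tau,\ 2y/\epsilon\}.\tag{8}$$
In particular, fewer than four candidates have $N_Q>\tau/4$. For every other candidate,
$$r_T(f_Q)\ge r_\tau(f)+\epsilon\tau-2\epsilon N_Q\ge r_\tau(f)+\epsilon\tau/2.$$

**Step 3: Change of measure.** By the chain rule, the KL divergence from the law under $f$ to the law under $f_Q$ of the history up to $\tau$ is at most $2\epsilon^2\mathbb E_f[N_Q]/\sigma^2$. Pinsker's inequality then gives, for every $z$,
$$P_T(f_Q,z)\ge\mathbb P_f\bigl(r_\tau(f)+\epsilon\tau/2\ge z\bigr)-e_T(Q),$$
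where
$$e_T(Q):=\mathbb P_f(N_Q>\tau/4)+\frac\epsilon\sigma\sqrt{\mathbb E_f[N_Q]}.$$
By (8) and Jensen's inequality, the average of $e_T(Q)$ is at most $4/M+\sigma^{-1}\sqrt{2\epsilon y/M}\le2^{-\eta s}$.

Finally, $r_T(f)\ge y$ implies $r_\tau(f)\ge y$, while $r_T(f)<y$ implies $\tau=T$. These two cases give (5) and (6), and together they give (7). ∎

Our constructions start from $f_0:=2^{1-s_0}\psi_{0,Q_0}$, where $Q_0$ has level $b_0:=1$ and $s_0$ is large. By the computation in Step 1, $f_0$ has property (i) with $(b,s)=(1,s_0)$.

We also use that, for fixed $T$, the map $f\mapsto\mathbb E[R_T(\pi,f)]$ is continuous on $\mathcal F_k(B)$. Indeed, changing $f$ uniformly by $\delta$ changes the regret of each path by at most $2T\delta$. It changes the law of the history by at most $\sqrt T\delta/\sigma$ in total variation.

*Proof of Theorem 2.* Fix a policy. Take $u\in(0,1)$ and $\mu\in(0,m(u))$ with $1+\mu>\kappa$. If no such pair exists, there is nothing to prove. Set $\eta:=(m(u)-\mu)/4$ and $s_j:=\lceil s_{j-1}/u\rceil$.

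**Step 1: Construct the function.** Obtain $f_j$ by planting with parameter $\mu$ on a $(b_{j-1},s_j)$-site of $f_{j-1}$, using a candidate $Q_j$ of level $b_j$. Since $\sum_{l\le j}s_l\le s_j/(1-u)$,
$$\max\Bigl\{\frac{db_j}H,\ \frac{d(b_j-b_{j-1})}D\Bigr\}\le\Bigl(1-\frac\eta{m(u)}\Bigr)s_j+O(1).$$
Hence $\|f_j-f_{j-1}\|_k=O(s_j^C2^{-\eta s_j/m(u)})$. For large $s_0$, all the $f_j$ and their limit $f$ lie in $\mathcal F_k(B)$.

**Step 2: Choose the candidates.** Give horizon $T\ge2$ the weight
$$\omega_T:=\frac1{T\log T}+\mathbf 1\{T\text{ is a power of two}\}.$$
At stage $j$, apply Lemma 4 with $y=2T^\alpha$ to every $T$ satisfying $T^\alpha\le2^{(1+\mu)s_j}$. These horizons have total weight $O(s_j)$. We can therefore choose $Q_j$ so that the resulting errors $e_{j,T}$ satisfy $\sum_T\omega_Te_{j,T}=O(s_j2^{-\eta s_j})$. Set $e_{j,T}:=0$ for larger $T$.

These bounds are summable over $j$. Hence the set $E:=\{T:\sum_je_{j,T}>1/2\}$ has finite weight. It has density zero and contains only finitely many powers of two.

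**Step 3: Locate the hard horizons.** Define
$$I_j:=\Bigl\{T:\ \frac{s_j+2}{1-\alpha}\le\log_2T\le\frac{(1+\mu)s_j}\alpha\Bigr\}.$$
Let $T\in I_j\setminus E$, so that $2^{-s_j-1}T\ge2T^\alpha$. Apply (7) at stage $j$ and (5) at all later stages. This gives $P_T(f_l,2T^\alpha)\ge1/2$ for all $l\ge j$. By continuity, $\mathbb E[R_T(\pi,f)]\ge T^\alpha$.

On the $\log\log T$ scale, the length of $I_j$ tends to $\log((1+\mu)/\kappa)$. The spacing of the left endpoints tends to $\log(1/u)$. So $\bigcup_jI_j$ has density
$$\min\Bigl\{1,\ \frac{\log((1+\mu)/\kappa)}{\log(1/u)}\Bigr\}.$$
Taking the supremum over $u$ and $\mu$ proves the first claim. If $u(1+\mu)>\kappa$, then consecutive intervals eventually overlap, which proves the second. ∎

## 3 Extension to Anytime Policies

### 3.1 Setup

A policy is *anytime* if its sampling rule does not depend on $T$. Each function then has a single regret curve, and we define the *sustainable exponent*
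$$\alpha_{\rm any}:=\inf_{\pi\text{ anytime}}\ \sup_{f\in\mathcal F_k(B)}\ \liminf_{T\to\infty}\frac{\log\mathbb E[R_T(\pi,f)]}{\log T}.$$

For minimax regret, restarting at geometrically spaced times costs only a constant factor. Here it costs more, because the regret incurred at a hard horizon is carried into later ones.

### 3.2 Main Results

Let $\vartheta'(\alpha)$ be defined as in (1), with $(1+m(u))/\kappa$ replaced by $\bigl(1+(1+\kappa)m(u)\bigr)/\kappa^2$. It is again continuous on $(1/2,1)$ and vanishes at $(1+g)/2$.

**Theorem 3.** *The regret guarantee of Theorem 1 is attained by an anytime policy, with $\operatorname{dens}(A_f)\le\vartheta'(\alpha)$. In particular, Corollary 1 holds for anytime policies.*

The next result shows that some loss relative to Theorem 1 is unavoidable.

**Theorem 4.** *Suppose that Assumption 2 holds with $H=D>1/2$. Let $\alpha\in[1/2,1)$ satisfy*
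$$(1+D-\alpha)^2>4\kappa\bigl((2+D)\alpha-1\bigr).\tag{9}$$
*Then for every anytime policy, some $f\in\mathcal F_k(B)$ has $\mathbb E[R_T(\pi,f)]\ge T^\alpha/8$ for all sufficiently large $T$.*

Both proofs are in Appendix B. The new ingredient in Theorem 4 is a decoy, which is a bump wider than the norm constraint requires. A policy that keeps searching after finding the decoy pays for that search, while the function gives up little volume. A policy that stops searching misses a second, narrower bump for a long time.

## 4 Refinements and Comparisons

We now specialize these results. The two propositions below are proved in Appendix C.

### 4.1 Exact Exponents for Common Kernels

We call $k$ a *Sobolev kernel of smoothness $\nu>0$* if it is the restriction of a stationary kernel whose spectral density lies between two positive multiples of $(1+\|\zeta\|^2)^{-\nu-d/2}$. Examples are the Matérn-$\nu$ kernel, the $\gamma$-exponential kernel with $\gamma\in(0,2)$ (for which $\nu=\gamma/2$), and the piecewise-polynomial kernel of admissible order $q$ (for which $\nu=q+1/2$). See Lee and Javidi (2025, Proposition 1).

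**Proposition 1.** *A Sobolev kernel of smoothness $\nu$ satisfies Assumptions 1 and 2 with $g=d/(2\nu+d)$ and $h=\nu$, so that $D=H=d/\nu$.*

**Corollary 2.** *Let $k$ be a Sobolev kernel of smoothness $\nu$, and let $D=d/\nu$.*

1. *We have $\theta_k(\alpha)=\vartheta(\alpha)$ for all $\alpha\in(0,1)\setminus\{1/2\}$.*
2. *For $\theta\in(0,1]$, let $\alpha_\theta:=\sup\{\alpha:\theta_k(\alpha)\ge\theta\}$. If $\theta\ge D$, then $\alpha_\theta=1/2$. Otherwise,*
$$\frac{\alpha_\theta}{1-\alpha_\theta}=\frac{1+D}{1+\theta}\Bigl(\frac{\theta(1+D)}{(1+\theta)D}\Bigr)^{\theta}.$$
*In particular, $\alpha_1=1/2$ for $\nu\ge d$, and $\alpha_1=\frac{(\nu+d)^2}{(\nu+d)^2+4\nu d}$ for $\nu<d$.*
3. *If $\nu\ge2d$, then $\alpha_{\rm any}=1/2$. If $\nu<2d$, then*
$$\alpha_1<\alpha_-\le\alpha_{\rm any}\le\alpha_+<\frac{\nu+d}{2\nu+d}.$$
*Here $\alpha_-\in(1/2,1)$ gives equality in (9), and $\alpha_+\in(1/2,1)$ solves $(1+D-\alpha)^2=4\kappa D\alpha$.*

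*Proof.* Part 1 combines Theorems 1 and 2, noting that $\vartheta(\alpha)=1$ for $\alpha<1/2$.

For part 2, when $\kappa\ne1$ we have $\vartheta(\alpha)\ge\theta$ if and only if $\kappa\le\max_{u\in[0,1]}u^\theta(1+D-Du)$. The maximizer is $u=\min\{1,\frac{\theta(1+D)}{(1+\theta)D}\}$.

For part 3, Theorem 2 and the monotonicity of regret give $\alpha_{\rm any}\ge1/2$. For $\alpha>1/2$, Theorem 3 gives $\alpha_{\rm any}\le\alpha$ whenever $\vartheta'(\alpha)<1$. This holds exactly when
$$\kappa^{-2}\max_{u\in[0,1]}u\bigl(1+(1+\kappa)D(1-u)\bigr)<1.$$
The left side strictly decreases in $\kappa$, and is below one at $\kappa=1+D$. If $D\le1/2$, it equals one at $\kappa=1$. If $D>1/2$, the maximum equals $(1+A)^2/(4A)$ with $A=(1+\kappa)D$, and the condition becomes $\alpha>\alpha_+$.

Theorem 4 gives $\alpha_{\rm any}\ge\alpha_-$, so it remains to check that (9) holds at $\alpha=\alpha_1$. There, the left side exceeds the right by $(D-\frac12)^2$ if $D\le1$, and by $\alpha_1(\alpha_1+D-1/D)$ if $D>1$. ∎

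For example, when $\nu>d$, the density of horizons at which a fixed function can force regret $T^{1/2+\epsilon}$ tends to exactly $d/\nu$ as $\epsilon\downarrow0$. Table 1 compares our exponents with the minimax exponent.

**Table 1.** Regret exponents for Sobolev kernels. The middle three columns give the largest exponent that one function can force at the stated density of horizons.

| $d/\nu$ | Minimax | Density $0.1$ | Density $0.5$ | Density $1$ | $\alpha_{\rm any}$ |
|---|---|---|---|---|---|
| $1/2$ | 0.600 | 0.545 | 0.500 | 0.500 | 0.500 |
| $1$ | 0.667 | 0.605 | 0.521 | 0.500 | [0.510, 0.517] |
| $2$ | 0.750 | 0.691 | 0.586 | 0.529 | [0.552, 0.567] |
| $4$ | 0.833 | 0.785 | 0.683 | 0.610 | [0.631, 0.647] |

### 4.2 Can the Dependence on Smoothness Be Removed?

Among Hölder kernels, the minimax exponent depends only on $g$. The density of hard horizons also depends on $h$, and the following result shows that this dependence is real.

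**Proposition 2.** *Let $g\in(0,1)$ and $0\le h\le d/D$. There is a continuous kernel with $\gamma_T=\Theta(T^g)$ that satisfies Assumption 2 with $H=d/h$. If $h>0$, it also satisfies Assumption 1.*

Thus the bound $\theta_k\le\vartheta$ in Theorem 1 is attained for every pair $(g,h)$. When $h>d/D$, it is attained by the Matérn-$h$ kernel.

The case $h=0$ means $H=\infty$. Theorem 2 then gives $\theta_k(\alpha)=1$ for all $\alpha<(1+g)/2$, so Corollary 1 fails for general continuous kernels.

## 5 Conclusion

For Hölder kernels with polynomial information gain, a single function can force regret near $\sqrt{T\gamma_T}$ only at a small fraction of horizons. We determined the best general trade-off between this fraction and the regret exponent, and showed that it is exact for Matérn and related kernels. For anytime policies, we found the exact smoothness at which the sustainable exponent reaches $1/2$, and proved a polynomial separation from the known-horizon setting. The value of $\alpha_{\rm any}$ within $[\alpha_-,\alpha_+]$ remains open. Our results concern powers of $T$, and do not address the log factors that arise for the squared exponential kernel.

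## Appendix A Proof of Lemma 1 (Discretization and Cost)

**Part 1.** Consider a cell of $\mathcal P_s$, with side $r$. For large $c_0$, each $f\in\mathcal F_k(B)$ is within $2^{-s-2}$ of a polynomial $p$ of degree at most $h$ on this cell. Since $|p|\le B+1$ there, equivalence of norms on polynomials gives $\|\nabla p\|=O(1/r)$. A regular grid of $O(2^{sd})$ points in each cell therefore suffices.

**Part 2, using information gain.** Choose $z_1,\dots,z_n\in A$ greedily, each maximizing the current Gaussian process posterior variance with noise variance $\lambda$. These maximal variances $\sigma_1^2\ge\sigma_2^2\ge\cdots$ are at most one, and they satisfy $\sum_{l\le n}\log(1+\sigma_l^2/\lambda)\le2\gamma_n$ (Srinivas et al., 2010). Hence the final posterior variance on $A$ is at most $2(1+\lambda)\gamma_n/n$.

With the kernel ridge weights $w(x)$, this variance equals
$$\Bigl\|\phi(x)-\sum_lw_l(x)\phi(z_l)\Bigr\|_k^2+\lambda\|w(x)\|_2^2.$$
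Since $2/(1-g)=2+D$, some $n=O(2^{(2+D)i})$ gives the first condition in (2) and $\|w(x)\|_2\le2^{-i}$. Repeating each query $\lceil C_0^2s\rceil$ times and averaging gives the second condition.

**Part 2, using polynomials.** Fix a cell $Q\in\mathcal P_i$ that meets $A$. The restrictions to $A\cap Q$ of the polynomials of degree at most $h$ form a space of dimension $q=O(1)$. Choose $z_1,\dots,z_q\in A\cap Q$ to maximize the absolute determinant of the evaluation matrix of a basis. This is a barycentric spanner (Awerbuch and Kleinberg, 2008).

By Cramer's rule, there are coefficients $|w_l(x)|\le1$ such that $p(x)=\sum_lw_l(x)p(z_l)$ for all these polynomials and all $x\in A\cap Q$. Assumption 1 then gives
$$\Bigl|f(x)-\sum_lw_l(x)f(z_l)\Bigr|\le(1+q)CB\,2^{-i-c_0h}\le2^{-i-1}\qquad\forall f\in\mathcal F_k(B).$$
This is the first condition in (2). Repeating each query $\lceil qC_0^2s4^i\rceil$ times gives the second. Summing over the $N$ cells completes the proof. ∎

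## Appendix B Proofs of Theorems 3 and 4 (Anytime Policies)

### B.1 Proof of Theorem 3

For $n=1,2,\dots$, run $\mathrm{BE}(n)$ afresh for $\lfloor2^{(1+\kappa)n}\rfloor$ rounds. Let $s=s(T)$ be as in the proof of Theorem 1. Only epochs $n\le s$ start by time $T$.

By Lemma 2, epoch $n$ has expected regret $O(n^32^{\kappa n}+2^{(1+\kappa)n-J(n)})$. If $n$ is not blocked, the second term is $2^{\kappa n}$.

Suppose that $n$ is blocked, and put $j=J(n)$ and $u=v_j/v_s$. By (4),
$$\kappa n<c_j(n)\le c_j(s)\le j(1+m(u)).$$
Therefore
$$(1+\kappa)n-j<\frac j\kappa\bigl(1+(1+\kappa)m(u)\bigr).$$

The total regret is thus $O(s^32^{\kappa s})$, unless some $j<s$ satisfies
$$\kappa^2s<j\bigl(1+(1+\kappa)m(v_j/v_s)\bigr).$$
In that case $\log s-\log j<\theta'(\log v_s-\log v_j)$, where $\theta'$ is the supremum in the definition of $\vartheta'$. Lemma 3 now bounds the density exactly as in the proof of Theorem 1. ∎

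### B.2 Proof of Theorem 4

**Step 1: Choose the parameters.** Define
$$\beta:=\frac{1+D-\alpha}2,\qquad\rho(\mu):=\frac{1+\mu}\alpha-1,\qquad F(\mu):=\beta\rho(\mu)-\kappa(\beta+\mu).$$
Let $\bar\mu$ solve $\rho(\bar\mu)=1+D-\beta$. It is positive, because $D>\beta$ and $\rho(0)=1/\kappa\le1$. Substituting and using (9) gives
$$F(\bar\mu)=\beta^2-\kappa\bigl((2+D)\alpha-1\bigr)>0.$$
Since $F$ is affine and $F(0)\le0$, it is increasing.

Choose $\mu_1\in(0,\bar\mu)$ with $F(\mu_1)>0$, and set $\mu_2:=\rho(\mu_1)-1<D-\beta$. From $F(\mu_1)>0$ we get $\rho(\mu_1)>\kappa$. This is equivalent to $1+\mu_1>\kappa$, and also to $\mu_2>\mu_1$. Finally, fix $\eta>0$ with
$$4\kappa\eta\le F(\mu_1),\qquad\beta+\mu_2+4\eta\le D.\tag{10}$$

**Step 2: State the invariant.** Until the last step, all horizons are powers of two. The *index* of $T$ is $\log_2T^\alpha$.

Each planting below has a parameter $\mu$, and applies Lemma 4 with $y=T^\alpha$ to the $O(s)$ horizons of index at most $(1+\mu)s$. We choose a candidate whose errors sum to $O(s2^{-\eta s})$.

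For the current function $f$, call $T$ *cheap* if $P_T(f,T^\alpha)<1/2$. Call it *settled* if $P_T(f,T^\alpha)\ge1/2-e$, where $e$ is the sum of all errors so far.

We maintain $f$, a level $a$ and a number $L$ such that:

- All horizons with index in $(L_0,L]$ are settled.
- For every integer $s>L/\kappa-2$, the function $f$ has two $(a,s)$-sites as in Lemma 4(i).
- $da\le\beta(L/\kappa-2)$.

This holds initially with $f=f_0$, $a=1$ and $L=L_0$ sufficiently large.

**Step 3: Perform one round.** If no horizon of index above $L$ is cheap, stop. Otherwise, let $T_1$ be the first such horizon, let $\ell$ be its index, and set $s:=\lfloor\ell/\kappa\rfloor-1$. Then
$$s>L/\kappa-2,\qquad da\le\beta s,\qquad\ell\le(1+\mu_1)s,$$
and $2^{-s-1}T\ge T^\alpha$ for all $T\ge T_1$.

Plant the decoy on the first $(a,s)$-site, with parameter $\mu_1$. Use (5) for $T<T_1$ and (7) for $T\ge T_1$. All horizons with index in $(L_0,(1+\mu_1)s]$ are now settled. There are two cases for the new function.

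*Case 1: No horizon with index in $((1+\mu_1)s,(1+\mu_2)s]$ is cheap.* Set $\mu:=\mu_1$. The horizons are then settled up to index $(1+\mu_2)s=\rho(\mu)s$.

*Case 2: Some such horizon is cheap.* Let $T_2$ be the first, and write its index as $(1+\mu)s$, where $\mu\in(\mu_1,\mu_2]$. The second site is now an $(a,s-1)$-site. Plant on it with parameter $\mu$.

By (5), the earlier horizons remain settled. By (6), with probability at least $1/2-e$, the regret at time $T_2$ is at least $2^{-s}T_2=2^{\rho(\mu)s}$. The policy is anytime, so its regret is nondecreasing in $T$. Hence the horizons are again settled up to index $\rho(\mu)s$.

In both cases, set $L':=\rho(\mu)s$, and let $a'$ be the level of the last candidate used. Then $da'\le(\beta+\mu+3\eta)s$. By (10), for large $s$,
$$da'\le\beta L'/\kappa-\eta s\le\beta(L'/\kappa-2),\qquad da'\le(D-\eta)s.$$
Also $L'/\kappa-2\ge s$, since $\rho(\mu)\ge\rho(\mu_1)>\kappa$. Lemma 4(i) therefore restores the invariant, and $s$ strictly increases from one round to the next.

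**Step 4: Pass to the limit.** Each candidate used in a round has a level $b$ with $db\le(D-\eta)s$. By Assumption 2, each added bump has norm $O(s^C2^{-\eta s/D})$. For large $s_0$ and $L_0$, all the functions thus lie in $\mathcal F_k(B)$, and the errors sum to at most $1/4$.

Let $f$ be the final function if the construction stops, and the limit otherwise. By continuity, $\mathbb E[R_T(\pi,f)]\ge T^\alpha/4$ at all large powers of two. Monotonicity in $T$ gives $\mathbb E[R_T(\pi,f)]\ge T^\alpha/8$ at all large horizons. ∎

## Appendix C Omitted Proofs from Section 4

### C.1 Proof of Proposition 1

Janz et al. (2026, Table 1) show that $\gamma_T=\Theta(T^{d/(2\nu+d)})$. Up to equivalent norms, $\mathcal H_k$ is the restriction to $\mathcal X$ of the $L^2$ Sobolev space of order $\nu+d/2$ on $\mathbb R^d$ (Wendland, 2004, Theorem 10.12).

Scaling gives $\|\Psi_Q\|_k=O(2^{\nu b})$ for $Q$ of level $b$. Hence Assumption 2 holds with $\psi_{a,Q}=\Psi_Q$.

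For the polynomial approximation, extend $f$ to $\mathbb R^d$ with comparable norm. Fix a cube of side $r$, and put $n:=\lfloor\nu\rfloor$. Let $p$ be the Taylor polynomial of degree $n$, at a point of the cube, of the part of $f$ with frequencies $\|\zeta\|\le1/r$. On the cube, Cauchy–Schwarz gives
$$|f-p|\le C\int\min\{1,(r\|\zeta\|)^{n+1}\}\,|\hat f(\zeta)|\,d\zeta\le C'\|f\|_k\Bigl(\int\frac{\min\{1,(r\|\zeta\|)^{2n+2}\}}{\|\zeta\|^{2\nu+d}}\,d\zeta\Bigr)^{1/2}.$$
Since $0<\nu<n+1$, the last integral is a finite multiple of $r^{2\nu}$. ∎

### C.2 Proof of Proposition 2

Let $\nu:=d/D$, and let $k_\nu$ be a Matérn-$\nu$ kernel. For $0\le a<b$, define
$$w_{a,b}:=b^{-2/g}\min\{2^{-hb},2^{-\nu(b-a)}\},\qquad k_{a,b}(x,x'):=w_{a,b}^2\sum_Q\Psi_Q^a(x)\Psi^a_Q(x').$$
Here $Q$ ranges over the $n_{a,b}:=2^{d(b-a)}$ cubes of level $b$ in $[0,2^{-a}]^d$. The functions in this sum have disjoint supports, so $k_{a,b}(x,x)\le w_{a,b}^2$. Thus
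$$k:=c\Bigl(k_\nu+\sum_{a<b}k_{a,b}\Bigr)$$
is continuous, and $k(x,x)\le1$ for small $c>0$. Since $\|\Psi_Q^a\|_k=O(1/w_{a,b})$, Assumption 2 holds with $\psi_{a,Q}=\Psi^a_Q$.

**Information Gain.** The Matérn term gives $\gamma_T=\Omega(T^g)$. For the upper bound, recall that $K\mapsto\log\det(I+K)$ is subadditive on positive semidefinite matrices.

The kernel $k_{a,b}$ has rank at most $n_{a,b}$. Using $\log(1+x)\le x^g/g$ and $d(1-g)=2g\nu$, its contribution is at most
$$n_{a,b}\log\Bigl(1+\frac{cTw_{a,b}^2}{\lambda n_{a,b}}\Bigr)=O\bigl(n_{a,b}^{1-g}w_{a,b}^{2g}T^g\bigr)=O(b^{-4}T^g).$$
Summing over $a<b$ gives $\gamma_T=O(T^g)$.

**Smoothness.** Let $h>0$. Every $f\in\mathcal H_k$ can be written as $f_\nu+\sum_{a<b}w_{a,b}f_{a,b}$. Here $\|f_\nu\|_{k_\nu}=O(\|f\|_k)$, and $f_{a,b}$ is a combination of the $\Psi^a_Q$ with coefficients $O(\|f\|_k)$.

Since $h\le\nu$, the argument of Appendix C.1 applies to $f_\nu$ with $h$ in place of $\nu$.

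The derivatives of $f_{a,b}$ of order $n$ are $O(2^{nb}\|f\|_k)$. On a cube of side $r$, approximate $f_{a,b}$ either by zero or by its Taylor polynomial of degree $\lfloor h\rfloor$. The error is at most
$$O\bigl(\|f\|_k\min\{1,(2^br)^{\lfloor h\rfloor+1}\}\bigr)=O\bigl(\|f\|_k2^{hb}r^h\bigr).$$
Finally, $\sum_{a<b}w_{a,b}2^{hb}\le\sum_bb^{1-2/g}<\infty$, which proves Assumption 1. ∎
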